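\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{assumption}{Assumption}

\title{One step at a time --- the cycles of gradient descent ascent\\
shrink with the dimension in random games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

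\begin{abstract}
Gradient Descent Ascent (GDA) cycles on bilinear games, and this is the usual reason for replacing it by extragradient, optimistic or forward-backward-forward methods. We show that in high dimension the nonsmooth part of a problem can remove almost all of this cycling. We study two random models: $n\times n$ zero-sum matrix games with independent Gaussian payoffs, and $\ell_1$-regularized Gaussian bilinear problems with a planted solution. With probability tending to one over the instance, the \emph{last iterate} of plain proximal GDA with step sizes $(k+1)^{-2/3}$ has expected relative error $\mathcal{O}(k^{-c}+\log n/n)$. Here $c>0$ is a small absolute constant. The bound holds for simultaneous and alternating updates, bounded starting points and unbiased gradient noise of bounded variance, and its constants do not depend on $n$. The error floor is sharp up to logarithms: from some starting points, noiseless simultaneous GDA keeps an error of order at least $1/(n\log n)$ forever.
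\end{abstract}

\section{Introduction}

\emph{Gradient Descent Ascent (GDA)} does not converge on $\min_x\max_y xy$. This example is the standard motivation for the \emph{Extragradient}~\cite{korpelevich}, \emph{Optimistic}~\cite{ogda} and \emph{Forward-Backward-Forward (FBF)}~\cite{tseng} methods in adversarial training.

B\"ohm, Sedlmayer, Csetnek and Bo\c{t}~\cite{source} analyzed FBF for minimax problems with nonsmooth regularizers and made two observations that point in opposite directions. On a two-dimensional bilinear problem with an $\ell_1$ term and a box constraint, proximal GDA still cycles. In their GAN experiments, however, an $\ell_1$ penalty improved and stabilized every method they tried, including alternating Adam steps with no correction at all. This raises the question of whether a nonsmooth term, which adds no curvature, can by itself stop the cycling in a large problem.

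We answer this question for two random bilinear models. Cycles persist, but their largest relative radius is $n^{-1+o(1)}$.

\paragraph{Contribution.}
For Gaussian matrix games and for planted $\ell_1$-regularized Gaussian problems, we prove that with high probability the last iterate of proximal GDA reaches every relative accuracy $\delta\ge C\log n/n$. From a bounded starting point, the number of iterations is polynomial in $1/\delta$ and independent of $n$. No averaging, extrapolation, anchoring or growing batch size is used, and gradient noise of bounded variance is allowed. We also prove that the threshold $\log n/n$ is correct up to a factor $\log^2n$. To our knowledge this is the first global last-iterate guarantee for uncorrected GDA on random matrix games.

\paragraph{Organization.}
Section~\ref{sec:models} introduces the models, reviews earlier work and explains the mechanism. Section~\ref{sec:main} states the results. Section~\ref{sec:examples} shows what happens without the regularizer or without the randomness. All proofs are in the appendix.

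\section{Random games as monotone inclusions}\label{sec:models}

\subsection{Bilinear minimax problems}

For proper, convex and lower semicontinuous $f,h$ on $\R^n$, consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\max_{y\in\R^n}\ f(x)+\langle x,Ay\rangle+\langle b^x,x\rangle-\langle b^y,y\rangle-h(y).
\end{equation}
Put $z=(x,y)$, $r(z)=f(x)+h(y)$, $Sz=(Ay,-A^\top x)$ and $F(z)=Sz+b$. The saddle points of~\eqref{eq:problem} are the solutions $z^*$ of
\[
0\in F(z^*)+\partial r(z^*).
\]
Throughout, $A$ has independent $\mathcal N(0,1/n)$ entries and $\|\cdot\|$ is the Euclidean or the operator norm.

\paragraph{Model I (matrix games).}
Here $b=0$, and $f=h$ is the indicator of $\{x\ge0:\sum_ix_i=\sqrt n\}$. This is the zero-sum game with standard Gaussian payoff matrix $\sqrt nA$ and mixed strategies $x/\sqrt n$, $y/\sqrt n$. The scaling gives the uniform strategy norm one. Almost surely the equilibrium $z^*$ is unique and strictly complementary, and its two supports have equal size~\cite{bks}.

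\paragraph{Model II ($\ell_1$ regularization).}
Here $f=h=\|\cdot\|_1/\sqrt n$, and the solution is planted independently of $A$, in the spirit of random linear programs~\cite{todd}. Each of $x^*,y^*$ has a fixed support of size $\lfloor n/2\rfloor$, on which its entries are independent $\mathcal N(0,1/n)$. A subgradient $s^*\in\partial r(z^*)$ is drawn with independent entries, uniform on $[-n^{-1/2},n^{-1/2}]$, off the supports. Then $b:=-Sz^*-s^*$.

\subsection{What is known about GDA}

In continuous time, regularized learning is recurrent in zero-sum games with an interior equilibrium~\cite{mpp}. In discrete time, multiplicative weights moves away from such an equilibrium~\cite{bp}. For alternating projected GDA in matrix games, the averages converge at rate $\mathcal O(1/k)$ while the last iterate can fail to converge~\cite{nan}. With gradient noise, even the last iterate of Extragradient fails on $\min_x\max_yxy$, whatever the step size sequence~\cite{hsieh}.

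Two results are closest to ours. Holding and Lestas~\cite{holding} showed that the limiting trajectories of constrained saddle point dynamics solve a linear equation on a face of the feasible set. This describes the shape of the cycles but not their size. Wang and Chizat~\cite{wang} showed that a nonzero symmetric part of the Jacobian generically makes GDA converge locally. In our models that symmetric part is zero.

Randomly perturbed games have also been used to bound the complexity of methods that converge anyway, such as Extragradient~\cite{smoothed}. The equilibrium of a random matrix game is studied in~\cite{berg,jonasson} and its value in~\cite{cosson}. We prove the facts about it that we need.

\subsection{Regularizers as a source of damping}

Along the flow $\dot z\in-F(z)-\partial r(z)$, the distance to $z^*$ decreases only while the trajectory touches a kink or a face of $r$ that is foreign to $z^*$. In dimension two these are typically far from $z^*$, so large cycles survive. In dimension $n$, about $\lambda n$ of them lie within relative distance $\lambda$. A trajectory can therefore keep its distance only if its oscillations avoid all of these nearby kinks for a long time.

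We show that this is impossible down to $\lambda\approx\log n/n$. There are two difficulties. Each kink constrains the trajectory from one side only, and the very closest kinks can deflect the trajectory at almost no cost in distance.

\section{Main results}\label{sec:main}

\subsection{Measure of optimality}

We measure the distance $\|z_k-z^*\|$. In both models $\|z^*\|$ lies between two absolute constants with high probability, so this is a relative error. In Model~I it also bounds the $\ell_1$ distance between each player's mixed strategy and the equilibrium strategy.

\subsection{Method}

\begin{algo}[proximal GDA]\label{alg}
Given $z_0\in\dom r$, let $\alpha_k=(k+1)^{-2/3}$ and, for $k\ge0$,
\[
\left\lfloor\begin{array}{l}
x_{k+1}=\prox_{\alpha_kf}\big(x_k-\alpha_k(Ay_k+b^x+w_k^x)\big)\\[2pt]
y_{k+1}=\prox_{\alpha_kh}\big(y_k-\alpha_k(-A^\top\diamondsuit_k+b^y+w_k^y)\big).
\end{array}\right.
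\]
The choice $\diamondsuit_k=x_k$ is simultaneous GDA, and $\diamondsuit_k=x_{k+1}$ is alternating GDA.
\end{algo}

\begin{assumption}\label{ass}
Given the instance, there is a filtration $(\mathcal F_k)$ such that $w_k=(w_k^x,w_k^y)$ is $\mathcal F_{k+1}$-measurable, $\E[w_k\mid\mathcal F_k]=0$ and $\E[\|w_k\|^2\mid\mathcal F_k]\le\sigma^2$.
\end{assumption}

Exact gradients correspond to $\sigma=0$.

\subsection{Convergence}

\begin{theorem}[upper bound]\label{thm:upper}
There are absolute constants $c,C_0>0$ such that, in either model, the instance has the following property with probability $1-o(1)$ as $n\to\infty$. For both versions of Algorithm~\ref{alg}, every $z_0\in\dom r$ and every noise sequence satisfying Assumption~\ref{ass}:
\begin{enumerate}[(i)]
\item if $\|z_0\|\le R$, then with a constant $C$ depending only on $R$ and $\sigma$,
\[
\E\|z_k-z^*\|\le C\Big(\frac1{k^{c}}+\frac{\log n}{n}\Big)\qquad\text{for all }k\ge1;
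\]
\item $\limsup_{k\to\infty}\E\|z_k-z^*\|\le C_0\log n/n$.
\end{enumerate}
The expectation is over the gradient noise only.
\end{theorem}

The starting point and the noise may depend on the instance. The uniform strategies in Model~I and the origin in Model~II are covered by $R=2$. The exponent that the proof gives is very small, $c=1/2160$, and we have not tried to optimize it. The content of~(i) is that the rate is polynomial and free of the dimension. The floor, on the other hand, is essentially exact.

\begin{theorem}[lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, in either model and with probability $1-o(1)$, there is a $z_0\in\dom r$ from which simultaneous GDA with exact gradients satisfies
\[
\|z_k-z^*\|\ge\frac{c}{n\log n}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\section{Examples}\label{sec:examples}

Consider simultaneous GDA with exact gradients and write $e_k=z_k-z^*$.

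\paragraph{No regularizer.}
If $r=0$, then $\|e_{k+1}\|^2=\|e_k\|^2+\alpha_k^2\|Se_k\|^2$ for every matrix $A$. High dimension and randomness alone do not help.

\paragraph{No randomness.}
Take Model~I with $n$ even, but with $A$ the identity, so that $z^*$ is uniform. Let $e_0=(a\varsigma/\sqrt n,0)$, where $\varsigma\in\{\pm1\}^n$ has zero sum. As long as no projection acts, $e_k$ stays in the plane spanned by $(\varsigma,0)$ and $(0,\varsigma)$, and $\|e_{k+1}\|^2=(1+\alpha_k^2)\|e_k\|^2$. Since $\sum_k\alpha_k^2<\infty$, no projection ever acts if $a$ is a small absolute constant. The error then stays at least $a$ in every dimension.

\section{Conclusion}

In large Gaussian games, the constraints or an $\ell_1$ term bring the last iterate of plain GDA to within $n^{-1+o(1)}$ of equilibrium. Two-dimensional examples therefore overstate the cycling in these models by a factor of almost $n$. Our results concern bilinear problems and do not prove anything about GAN training. The optimal exponent of $k$ remains open, as does the extension to non-Gaussian and nonlinear couplings.

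\appendix

\section{Definitions}

Unless stated otherwise, $c,C$ are positive absolute constants that may change from line to line, $n$ is large, and ``w.h.p.'' means with probability $1-o(1)$. We write $a_\pm=\max(\pm a,0)$.

\paragraph{Margins.}
Let $I,J$ be the supports of $x^*,y^*$ and $m=|I|=|J|$. The corresponding set $\cA$ of coordinates of $z$ is called \emph{active}, and all other coordinates are \emph{inactive}. The \emph{margin} of an active coordinate is $\gamma_i=|z_i^*|$. For inactive coordinates it is defined as follows.
\begin{itemize}
\item In Model~I, let $v$ be the common value of $(Ay^*)_i$, $i\in I$, and $(A^\top x^*)_j$, $j\in J$. Put $\gamma_i=(Ay^*)_i-v$ for $i\notin I$ and $\gamma_j=v-(A^\top x^*)_j$ for $j\notin J$.
\item In Model~II, flipping the signs of coordinates does not change the law of $A$, so we assume $s_i^*\ge0$ for inactive $i$. Put $\gamma_i=n^{-1/2}-s_i^*$.
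\end{itemize}

\paragraph{The active face.}
Let $\mathcal L$ be the span of $(\one,0)$ and $(0,\one)$ in Model~I, and $\{0\}$ in Model~II. Let $\Pi$ be the orthogonal projector onto the vectors that are supported on $\cA$ and orthogonal to $\mathcal L$. The operator $S_0=\Pi S\Pi$ on the range of $\Pi$ is generated by a square matrix of size $d=m-1$ or $d=m$, respectively. We call its singular values $\omega_1>\dots>\omega_d$ and its left and right singular vectors $\sx_j,\sy_j\in\R^n$.

In Model~I, $Q$ is the orthogonal projector onto $(y^*)^\perp$ and $\bar A$ is the mean of the rows $A_i$, $i\in I$. In Model~II, $Q$ is the identity and $\bar A=0$. Both models are symmetric under exchanging the players, which replaces $A$ by $-A^\top$. We state properties of rows and use them for columns as well.

\begin{lemma}\label{lem:basic}
Let $e=z-z^*$ and $\nu\in F(z^*)+\partial r(z)$. Then $\nu=\mu+(\ell^x\one,\ell^y\one)$, with $\ell^x=\ell^y=0$ in Model~II, such that the following holds. Put $\delta_i=|\mu_i|$ for active $i$ and $\delta_i=|e_i|$ for inactive $i$.
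\begin{enumerate}[(a)]
\item $\langle\nu,e\rangle\ge\sum_i\gamma_i\delta_i$, and $\mu_i\le\gamma_i$ for inactive $i$.
\item $\|e-\Pi e\|\le2\sum_{i\notin\cA}\delta_i$.
\item In Model~I, $|\langle x^*,Ae^y\rangle|+|\langle x^*,\mu^x\rangle|\le\langle\nu,e\rangle$.
\item In Model~I, $\|\theta\|\le(1+\|y^*\|)\|Q\theta\|$ for all $\theta\perp\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
In Model~I an element of $\partial r(z)$ is the sum of a vector in $\mathcal L$ and $-\zeta$, where $\zeta\ge0$ and $\zeta_iz_i=0$. Set $\mu_i=-\zeta_i$ for active $i$ and $\mu_i=\gamma_i-\zeta_i$ for inactive $i$. Since $e\perp\mathcal L$, (a) holds with equality. For (c), note that $\langle x^*,Ae^y\rangle=\langle A^\top x^*-v\one,e^y\rangle=-\sum_{j\notin J}\gamma_j\delta_j$. Part (b) follows from $\sum_{i\in I}e_i=-\sum_{i\notin I}e_i$. For (d), write $\theta=Q\theta+ty^*$ and take the inner product with $\one$ to get $|t|\le\|Q\theta\|$.

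In Model~II, $\mu=\nu=s-s^*$ with $s\in\partial r(z)$, and (b) is immediate. If $i$ is active and $\mu_i\ne0$, then $z_i$ has reached or crossed zero, so $\mu_ie_i\ge\gamma_i|\mu_i|$. If $i$ is inactive, then $\mu_i\le\gamma_i$. If moreover $e_i\ne0$, then $\mu_i$ has the sign of $e_i$ and $|\mu_i|\ge\gamma_i$.
\end{proof}

\section{Regular instances}

Call $\eps$ \emph{admissible} if it is a power of $2$ in $[n^{-1/6},\eps_0]$, where $\eps_0$ is a small absolute constant. For such $\eps$ put
\begin{equation}\label{eq:param}
\lambda=\eps^{11/10},\qquad T=\eps^{-6/5},\qquad \Omega=\eps^{-1/5},
\end{equation}
and let $K_\eps$ consist of the $\lceil c\eps n\rceil$ inactive rows with the smallest margins, with $c$ as in (R2) below.

For a set $Z$ of coordinates, let $P_Z$ be the coordinate projector onto $\cA\cup Z$. Let $S_Z=P_ZSP_Z$, acting on the complexified range of $P_Z$. For $\omega\in\R$, let $E$ be the spectral subspace on which the eigenvalues of $\mathrm i\omega+S_Z$ have modulus less than $\lambda$. Let $R_\omega$ be the inverse of $\mathrm i\omega+S_Z$ on $E^\perp$ and zero on $E$, so that $\|R_\omega\|\le1/\lambda$. Let $\mathcal U$ be the complex span of $P_Z\mathcal L$ and the coordinate vectors in $Z$. Define
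\[
W(Z,\omega)=E+\sum_{q=1}^{15}R_\omega^q\,\mathcal U ,
\]
and let $V(Z,\omega)\subset\R^n$ be spanned by the real and imaginary parts of the $y$-components of its elements. Finally, for a vector $a$ indexed by a set $K$, write $|a|_*=\sqrt n\,\avg_{i\in K}|a_i|$.

\begin{proposition}\label{prop:regular}
In both models the following properties hold w.h.p., for both players.
\begin{enumerate}[(R1)]
\item $\|A\|\le3$, $c\le\|x^*\|\le C$ and $n/3\le m\le2n/3$. In Model~I, $|v|\le Cn^{-3/4}$.
\item All margins are at least $n^{-3/2}(\log n)^{-1/2}$. For $\tau\in[n^{-1/5},1]$, at most $C\tau n$ coordinates have $\gamma_i\le\tau/\sqrt n$. For $\tau\in[C\log n/n,1]$, at least $c\tau n$ inactive rows have $\gamma_i\le\tau/\sqrt n$.
\item For $\tau\in[n^{-1/5},1]$, an interval of length $2\tau$ contains at most $C\tau n$ singular values of $A_{IJ}$.
\item The numbers $\omega_a$, $|\omega_a-\omega_b|$ for $a\ne b$, and $|\omega_a+\omega_b-\omega_{a'}|$ for all $a,b,a'$ are at least $n^{-7}$.
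\item Let $\eps$ be admissible, $|Z|\le C_1\lambda n$, $K=K_\eps\setminus Z$, and $\omega\in\frac{2\pi}T\mathbb Z\cap[-\Omega,\Omega]$. Then $|K|\ge|K_\eps|/2$, and all $\theta\in V(Z,\omega)$ satisfy
\[
|(A_KQ\theta)_-|_*\ge\tfrac15\|Q\theta\|,\qquad |A_KQ\theta|_*\le2\|Q\theta\| .
\]
Here $A_K$ consists of the rows in $K$, and $C_1$ is the constant $C$ in (R2) plus $2$.
\item There is a set $K_0$ of inactive rows with margins at most $Cn^{-3/2}\log n$ such that, for every $j$, $\avg_{i\in K_0}\langle A_i-\bar A,\sy_j\rangle^2\ge c/n$.
\item For some $j$, the same for both players, all entries of $\sy_j$ and all numbers $\langle A_i-\bar A,\sy_j\rangle$, $i\notin I$, are at most $C\sqrt{\log n/n}$ in absolute value.
\end{enumerate}
\end{proposition}

\begin{proof}
The bound on $\|A\|$ is classical. Steps 1--4 prove (R1) and (R2) in Model~I. In Model~II these follow from Chernoff and union bounds, because the margins are independent with densities at most $\sqrt n$ and the inactive ones are uniform on $[0,n^{-1/2}]$. Write $G=\sqrt nA$, $p^*=x^*/\sqrt n$ and $q^*=y^*/\sqrt n$.

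\medskip\noindent\emph{Step 1: the value.}
The number $v$ is the value of the game $G$. Sharper bounds on it are given in~\cite{cosson}. The convex Gaussian min-max theorem~\cite{cgmt} states that, for compact convex sets of $p$ and $q$ and independent standard Gaussian vectors $g,g'$,
\[
\P\Big(\min_p\max_q\langle p,Gq\rangle>t\Big)\le2\,\P\Big(\min_p\max_q\ \|q\|\langle g',p\rangle+\|p\|\langle g,q\rangle\ge t\Big).
\]
Take $p=g'_-/\|g'_-\|_1$ and $\tau=n^{-1/4}$. For $q$ in the simplex, $\langle g,q\rangle\le\tau+\|(g-\tau\one)_+\|\|q\|$. By Chebyshev's inequality, w.h.p.\ $\|(g-\tau\one)_+\|\le\|g'_-\|$ and $\|p\|\le C/\sqrt n$. The min-max on the right is then at most $\tau\|p\|$. By symmetry, $|v|\le Cn^{-3/4}$ w.h.p.

\medskip\noindent\emph{Step 2: the law of the equilibrium.}
Fix $I,J$ of size $m=d+1$. Use orthonormal bases of $\R^I,\R^J$ that begin with $\one/\sqrt m$, and let $H$ be the lower right $d\times d$ block of $G_{IJ}$. Vectors with sum one have the form $p=(1,\xi)/\sqrt m$ and $q=(1,\eta)/\sqrt m$. The equations $G_{IJ}q=v\one$ and $G_{IJ}^\top p=v\one$ say that
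\[
G_{IJ}=\begin{pmatrix}mv+\xi^\top H\eta&-\xi^\top H\\-H\eta&H\end{pmatrix}.
\]
By a change of variables, $(H,\xi,\eta,v)$ has density proportional to
\begin{equation}\label{eq:density}
\det(H)^2\exp\Big(-\tfrac12\big(\|H\|_F^2+\|H\eta\|^2+\|H^\top\xi\|^2+(mv+\xi^\top H\eta)^2\big)\Big).
\end{equation}
The sets $I,J$ are the supports exactly when $p,q>0$ and all inactive margins are positive. Given $G_{IJ}$, the latter event has probability
\begin{equation}\label{eq:slack}
\Phi(-v/\|q\|)^{n-m}\,\Phi(v/\|p\|)^{n-m},
\end{equation}
where $\Phi$ is the normal distribution function. This has two consequences.

First, given the supports and $(\xi,\eta,v)$, the density of $H$ is proportional to~\eqref{eq:density}. The singular values of $H$ are $\sqrt n\,\omega_j$.

Second, given the supports and all rows in $I$, the inactive rows are independent and
\begin{equation}\label{eq:rows}
A_i=(v+\gamma_i)\frac{y^*}{\|y^*\|^2}+\frac{Qg_i}{\sqrt n}.
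\end{equation}
Here $g_i$ is a standard Gaussian vector independent of $\gamma_i$, and $v+\gamma_i$ is $\mathcal N(0,\|q^*\|^2)$ conditioned to exceed $v$. In Model~II, \eqref{eq:rows} holds without its first term.

\medskip\noindent\emph{Step 3: comparison with a Gaussian vector.}
Put $a=\|\xi\|^2$ and $a'=\|\eta\|^2$. The density of $(\xi,\eta)$ equals
\[
(2\pi)^{-d}\,\E\big[\det(H)^2e^{-(\|H\eta\|^2+\|H^\top\xi\|^2)/2}\big],
\]
where $H$ is now standard Gaussian. In bases aligned with $\xi$ and $\eta$, the exponential weight only reduces the variances of the first row and column. The entries remain independent and centered, so the second moment of the determinant is at most $d!$. The density is therefore at most
\[
(2\pi)^{-d}\,d!\,\big((1+a)(1+a')\big)^{-(d-1)/2}.
\]
If instead $p=g/\sum_ig_i$ with $g$ standard Gaussian in $\R^I$, then $\xi$ has the Cauchy density
\[
\Gamma(\tfrac{d+1}2)\,\pi^{-(d+1)/2}(1+a)^{-(d+1)/2}.
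\]
When $p,q>0$ we have $1+a\le m$ and $1+a'\le m$. By the duplication formula for $\Gamma$, our density is then at most $Cm^3$ times the product of two Cauchy densities. Under the Cauchy law, $p>0$ has probability $2^{1-m}$.

If $|v|\le Cn^{-3/4}$, then~\eqref{eq:slack} is at most $4^{m-n}e^{Cn^{3/4}}$, because $\Phi(t)\le e^{|t|}/2$ and $\|p\|,\|q\|\ge n^{-1/2}$. Sum over the at most $2^n$ sets $J$, and then over $I$. For every Borel set $\mathcal E$ and standard Gaussian $g\in\R^n$ this gives
\[
\P\big(p^*\in\mathcal E,\ |v|\le Cn^{-3/4}\big)\le e^{Cn^{3/4}}\,\P\big(g_+/\|g_+\|_1\in\mathcal E\big).
\]
By Chernoff bounds, the following hold outside an event of probability $e^{-cn^{4/5}}$:
\begin{itemize}
\item $g_+$ has between $n/3$ and $2n/3$ nonzero entries, $n/4\le\|g_+\|_1\le n/2$ and $\|g_+\|^2\le n$;
\item at least $cn$ entries of $g$ lie in $[1/2,1]$;
\item at most $C\tau n$ entries lie in $(0,\tau]$, for all $\tau\in[n^{-1/5},1]$.
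\end{itemize}
Together with $\|x^*\|\ge1$, this proves (R1) and the upper count in (R2) for active coordinates. It also shows that w.h.p.\ at least $cn$ entries of $np^*$ lie in $[1,4]$.

Given (R1), Step 2 shows that the inactive row margins are conditionally independent, with density at most $C\sqrt n$ everywhere and at least $c\sqrt n$ on $[0,n^{-1/2}]$. Chernoff and union bounds now give all claims of (R2) about inactive coordinates.

\medskip\noindent\emph{Step 4: the smallest active margin.}
By~\eqref{eq:density} and~\eqref{eq:slack}, given the supports, the density of $p^*$ on the open simplex depends only on $\|p^*\|$. Fix four indices in $I$, and condition on $\|p^*\|$ and all other entries. The four entries $(\pi_1,\dots,\pi_4)$ of $np^*$ are then uniform on the positive part of a two-dimensional sphere whose center has equal coordinates.

Let $\tau\le1/10$, and suppose that this positive part contains a point $\pi^0$ with $\pi^0_1\le\tau$ and $\pi^0_2,\pi^0_3,\pi^0_4\in[1,4]$. The radius of the sphere then lies between two absolute constants. The band $\{0\le\pi_1\le\tau\}$ has area at most $C\tau$ by Archimedes' theorem. The cap $\{\pi_1\ge\pi^0_1\}$ is larger than a hemisphere, so it contains at least half of the points of the sphere within distance $1/2$ of $\pi^0$. These points are positive, so the positive part has area at least $c$. Hence
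\[
\P\big(\pi_1\le\tau,\ \pi_2,\pi_3,\pi_4\in[1,4]\big)\le C\tau .
\]
Average this over the last three indices, using the $cn$ entries in $[1,4]$ from Step 3, and sum over the first index. The probability that some positive entry of $np^*$ is at most $\tau$ is at most $Cn\tau+o(1)$. The choice $\tau=1/(n\sqrt{\log n})$ completes (R2).

\medskip\noindent\emph{Step 5: proof of (R3).}
Fix arbitrary $I,J$ of size $m\in[n/3,2n/3]$ and $w=a+\mathrm i\tau$ with $|a|\le4$. Let $\mathsf H$ be the symmetric matrix with zero diagonal blocks and off-diagonal blocks $A_{IJ},A_{IJ}^\top$. Put $\mathsf G=(\mathsf H-w)^{-1}$ and $\mathfrak s=\operatorname{tr}\mathsf G/(2m)$. Both diagonal blocks of $\mathsf G$ have trace $m\mathfrak s$. Gaussian integration by parts in the trace of the upper left block of $\mathsf H\mathsf G-w\mathsf G=\mathrm{Id}$ gives
\[
\Big|\frac m n\,\E\mathfrak s^2+w\,\E\mathfrak s+1\Big|\le\frac{\E\|\mathsf G\|_F^2}{nm}\le\frac2{n\tau^2}.
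\]
By the Hoffman--Wielandt inequality, $\mathfrak s$ is $C/(n\tau^2)$-Lipschitz in $G$. Its variance is thus bounded, and the display gives $|\E\mathfrak s|\le C$. By Gaussian concentration, $|\mathfrak s|\le C+1$ except with probability $4e^{-cn^{6/5}}$. At most $4m\tau|\mathfrak s|$ singular values lie within $\tau$ of $a$. A union bound over the at most $4^n$ pairs $(I,J)$, dyadic $\tau$ and $a\in\tau\mathbb Z$ proves (R3).

\medskip\noindent\emph{Step 6: proof of (R4).}
Condition on the supports, on $(\xi,\eta,v)$ and on the singular vectors of $H$. In Model~II take $H=G_{IJ}$ and condition on the singular vectors only. The singular values $\varsigma_1>\dots>\varsigma_d>0$ of $H$ then have density proportional to
\[
\prod_{a<b}(\varsigma_a^2-\varsigma_b^2)\ \prod_a\varsigma_a^{\iota}\ e^{-U(\varsigma)} .
\]
Here $\iota=2$ in Model~I and $\iota=0$ in Model~II, and $U$ is the quadratic function in~\eqref{eq:density} or $\|\varsigma\|^2/2$, respectively. By (R1) we may assume $\|\xi\|,\|\eta\|,|v|\le C$, and then $\|\nabla U\|_1\le Cn^2$ for $\varsigma_1\le2n$.

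Let $L$ be a nonzero linear form with integer coefficients, and let $a$ be the first index on which it depends. Add $t\in[0,n^{-2}]$ to $\varsigma_1,\dots,\varsigma_a$. This preserves the order, does not decrease the two products, and changes $U$ by at most $C$ when $\varsigma_1\le n$. The translates of $\{|L|\le\tau,\ \varsigma_1\le n\}$ by $t=0,3\tau,6\tau,\dots$ are disjoint. This set therefore has probability at most $Cn^2\tau$. Take $\tau=n^{-6}$ and a union bound over the at most $3n^3$ forms in (R4).

\medskip\noindent\emph{Step 7: proof of (R5).}
Note that $\lambda\ge n^{-1/5}$. By (R3) and interlacing, $\dim E\le C\lambda n+2|Z|$. Hence $\dim V(Z,\omega)\le C\lambda n$. For small $\eps_0$ this dimension, and also $|Z|$, is an arbitrarily small fraction of $|K_\eps|$.

Fix $Z$ and $\omega$. Condition on the supports, the rows in $I\cup Z$ and the row margins. This determines $K$ and $V(Z,\omega)$. By~\eqref{eq:rows}, $A_iQ\theta=\langle g_i,Q\theta\rangle/\sqrt n$ with independent standard Gaussian $g_i$, $i\in K$.

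Except with probability $e^{-c|K|}$, the matrix with rows $g_i$ has norm at most $2\sqrt{|K|}$ on $QV(Z,\omega)$. This gives the upper bound, and it makes $\theta\mapsto\avg_i\langle g_i,\theta\rangle_-$ a $2$-Lipschitz function on that subspace. At a fixed unit vector this function has mean $(2\pi)^{-1/2}$, and it is at least $3/10$ except with probability $e^{-c|K|}$. A $1/20$-net of the unit sphere gives the lower bound.

There are at most $e^{C\lambda n\log(1/\lambda)}$ pairs $(Z,\omega)$, and $\lambda\log(1/\lambda)/\eps\to0$ as $\eps\to0$. For small $\eps_0$, the union bound leaves failure probability $e^{-c\eps n}$ for each of the $\mathcal O(\log n)$ admissible $\eps$.

\medskip\noindent\emph{Step 8: proof of (R6) and (R7).}
Let $K_0$ consist of the $\lceil C\log n\rceil$ inactive rows with the smallest margins, which (R2) bounds as required. Condition on the supports, the rows in $I$ and the row margins. By~\eqref{eq:rows} and Lemma~\ref{lem:basic}(d), for fixed $j$ the variables $\langle A_i-\bar A,\sy_j\rangle$ are independent Gaussians with variance at least $c/n$. Whatever its mean, each has modulus at least $c/\sqrt n$ with probability $9/10$, for a smaller $c$. At least half of those in $K_0$ do so except with probability $n^{-2}$. A union bound over $j$ gives (R6).

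For (R7) in Model~II take $j=1$. The vectors $\sx_1,\sy_1$ are uniform on the unit spheres of $\R^I,\R^J$. In Model~I choose $j$ to minimize the sum of the squared components of $\sx_j$ along $\xi$ and of $\sy_j$ along $\eta$. This sum is at most $2/d$. The density~\eqref{eq:density} is invariant under rotations on the left and on the right that fix $\xi$ and $\eta$. So the remaining components of $\sx_j,\sy_j$ have uniformly distributed directions in subspaces of dimension $d-1$.

In both models the bound on the entries follows. The bound on $\langle A_i-\bar A,\sy_j\rangle$ follows from~\eqref{eq:rows}, Gaussian tail bounds for $g_i$ and $\gamma_i$, and $\|\bar A\|\le3/\sqrt m$.
\end{proof}

\section{Proofs}

From now on the instance is fixed and satisfies (R1)--(R7).

\subsection{Preparations}

A \emph{window} of length $T\ge1$ consists of step functions $e,\nu$ and an absolutely continuous function $u$ on $[0,T]$ with
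\begin{equation}\label{eq:window}
\nu(t)\in F(z^*)+\partial r(z^*+e(t)),\qquad \dot u=-Se-\nu .
\end{equation}
We decompose $\nu(t)$ as in Lemma~\ref{lem:basic} and put
\[
\cD=\int_0^T\langle\nu,e\rangle,\qquad
\rho^2=\frac1T\int_0^T\|u-e\|^2,\qquad
M^2=1+\frac1T\int_0^T\big(\|e\|^2+\|u\|^2+\|\nu\|^2\big).
\]
Fix a smooth $\phi_0\ge0$ supported in $(0,1)$ with integral one, and let $\phi(t)=\phi_0(t/T)/T$. The next two propositions say that a window with little dissipation $\cD$ and little error $\rho$ lies close to the solution.

\subsection{A dimension-free estimate}

The proof treats one frequency at a time, as in resolvent criteria for observability~\cite{burq}. It splits the forcing into a sparse part and a small part, as in sparse recovery~\cite{crt}.

\begin{proposition}\label{prop:coarse}
Let $\eps$ be admissible. Every window of length $T=\eps^{-6/5}$ satisfies
\[
\int\phi\|e\|\le C\big(\eps^{1/5}M+\eps^{-4}(\cD+\rho)\big).
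\]
\end{proposition}

\begin{proof}
We use the parameters~\eqref{eq:param} and put
\[
\kappa=\eps^{-2}\cD+T\rho,\qquad \chi=\eps M+\eps^{-1/2}\kappa .
\]
For a function $g$ write $\hat g_q(\omega)=\int\phi^{(q)}(t)e^{-\mathrm i\omega t}g(t)\,dt$ and $\hat g=\hat g_0$. Let $\omega\in\frac{2\pi}T\mathbb Z\cap[-\Omega,\Omega]$.

\medskip\noindent\emph{Step 1: exceptional coordinates.}
Let $a_i=\int\delta_i$. Let $Z$ consist of all coordinates with $\gamma_i\le\lambda/\sqrt n$, together with the $\lceil\lambda n\rceil$ other coordinates with the largest $a_i$. By (R2), $|Z|\le C_1\lambda n$. By Lemma~\ref{lem:basic}(a), the $a_i$ with $\gamma_i>\lambda/\sqrt n$ sum to at most $\sqrt n\,\cD/\lambda$. Those outside $Z$ are each at most a fraction $1/(\lambda n)$ of this sum. Hence
\begin{equation}\label{eq:tail}
\Big(\sum_{i\notin Z}a_i^2\Big)^{1/2}\le\lambda^{-3/2}\cD\le\kappa .
\end{equation}

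\medskip\noindent\emph{Step 2: each frequency lies near a small subspace.}
Let $U=P_Zu$. By~\eqref{eq:window},
\[
\dot U=-S_ZU+\upsilon+\varrho,\qquad \upsilon(t)\in\mathcal U,\qquad \varrho=-P_ZS(e-P_Zu)-\mu_{\cA\setminus Z}.
\]
Write $e-P_Zu=P_Z(e-u)+(e-P_Ze)$. Then~\eqref{eq:tail} gives
\[
\|\hat\varrho_q\|\le CT^{-q-1}\kappa\quad(q\le15),\qquad \|\hat e-\hat U\|\le C\kappa .
\]
Integration by parts gives $(\mathrm i\omega+S_Z)\hat U_q=\hat U_{q+1}+\hat\upsilon_q+\hat\varrho_q$. Applying $R_\omega$ and iterating, we find that the component of $\hat U$ orthogonal to $E$ equals
\[
R_\omega^{15}\hat U_{15}+\sum_{q=0}^{14}R_\omega^{q+1}(\hat\upsilon_q+\hat\varrho_q).
\]
The terms with $\hat\upsilon_q$ belong to $W(Z,\omega)$. Moreover $\|\hat U_{15}\|\le CT^{-15}M$ and $(\lambda T)^{-1}=\eps^{1/10}$. Therefore
\[
\dist\big(\hat e(\omega),W(Z,\omega)\big)\le C(\eps^{3/2}M+\kappa)=C\eps^{1/2}\chi .
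\]
So there is $\theta(\omega)$, with real and imaginary parts in $V(Z,\omega)$, such that $\|\theta(\omega)-\hat e^y(\omega)\|\le C\eps^{1/2}\chi$. We may take $\theta(0)$ real.

\medskip\noindent\emph{Step 3: the nearby kinks.}
Let $K=K_\eps\setminus Z$. For $i\in K$, \eqref{eq:window} reads $\mu_i=-A_ie^y-\ell^x-\dot u_i$. The transform of $\dot u_K$ is $\mathrm i\omega\hat u_K-(\hat u_1)_K$. By~\eqref{eq:tail} and $|\omega|\le T$, its Euclidean norm is at most $C\kappa$. Vectors indexed by $K$ satisfy $|a|_*\le C\eps^{-1/2}\|a\|$.

In Model~I we also have $|A_iy^*|=|v+\gamma_i|\le2\eps/\sqrt n$ for $i\in K$, by (R1) and (R2). Replacing $\theta$ by $Q\theta$ therefore costs at most $C\eps\|\theta\|\le C\chi$ in the norm $|\cdot|_*$. Altogether,
\begin{equation}\label{eq:obs}
\big|\hat\mu_K(\omega)+\hat\ell^x(\omega)\one+A_KQ\theta(\omega)\big|_*\le C\chi .
\end{equation}
In Model~II, $\ell^x=0$. In Model~I, the inner product of~\eqref{eq:window} with $(x^*,0)$ gives
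\[
\sqrt n\,\ell^x=-\langle x^*,\dot u^x\rangle-\langle x^*,Ae^y\rangle-\langle x^*,\mu^x\rangle .
\]
By Lemma~\ref{lem:basic}(c), $\sqrt n\,|\hat\ell^x(0)|\le C(M+\cD)/T\le C\chi$.

\medskip\noindent\emph{Step 4: from one-sided to two-sided bounds.}
For $i\in K$ we have $\mu_i\le\gamma_i\le\eps/\sqrt n$. So~\eqref{eq:obs} at $\omega=0$ gives $|(A_KQ\theta(0))_-|_*\le C\chi$. The lower bound in (R5) yields $\|Q\theta(0)\|\le C\chi$. The upper bound in (R5) and~\eqref{eq:obs} then yield $|\hat\mu_K(0)|_*\le C\chi$.

Since $\gamma_i-\mu_i\ge0$ and $\phi\ge0$, at every frequency
\[
|\hat\mu_i(\omega)|\le\gamma_i+\int\phi\,(\gamma_i-\mu_i)=2\gamma_i-\hat\mu_i(0).
\]
Thus $|\hat\mu_K(\omega)|_*\le C\chi$, and~\eqref{eq:obs} gives $|A_KQ\theta(\omega)+\hat\ell^x(\omega)\one|_*\le C\chi$.

For a real vector $a$ and a real number $l$, $|a+l\one|_*$ is at least $|a_+|_*$ if $l\ge0$, and at least $|a_-|_*$ if $l\le0$. Apply (R5) to plus or minus the real and imaginary parts of $\theta(\omega)$. This gives $\|Q\theta(\omega)\|\le C\chi$. By Step 2 and Lemma~\ref{lem:basic}(d), $\|\hat e^y(\omega)\|\le C\chi$. Exchanging the players gives the same bound for $\hat e^x(\omega)$. Hence $\|\hat u(\omega)\|\le C\chi$.

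\medskip\noindent\emph{Step 5: summing over frequencies.}
Parseval's identity, with $\omega$ now ranging over all of $\frac{2\pi}T\mathbb Z$, gives
\[
\sum_\omega\omega^2\|\hat u(\omega)\|^2=T\int\|(\phi u)'\|^2\le CM^2 .
\]
Using Step 4 for $|\omega|\le\Omega$ and this bound for $|\omega|>\Omega$, we obtain
\[
\Big(\int\phi\|u\|\Big)^2\le T\int\phi^2\|u\|^2=\sum_\omega\|\hat u(\omega)\|^2\le C\,T\Omega\chi^2+\frac{CM^2}{\Omega^2}.
\]
Since $(T\Omega)^{1/2}\chi=\eps^{3/10}M+\eps^{-6/5}\kappa$ and $\int\phi\|u-e\|\le C\rho$, the claim follows.
\end{proof}

\subsection{The estimate at the smallest scale}

\begin{proposition}\label{prop:fine}
Every window of length $T=n^9$ satisfies
\[
\int\phi\|e\|\le C\Big(\frac{\log n}n+n^{11}(\cD+\rho)\Big).
\]
\end{proposition}

\begin{proof}
Put $\kappa=n^2\cD+T\rho$. All margins exceed $n^{-2}$, so $\sum_i\int\delta_i\le\kappa$. By Lemma~\ref{lem:basic}(b), $\int\|u-\Pi u\|\le C\kappa$. Projecting~\eqref{eq:window} gives
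\[
\Pi\dot u=-S_0\Pi u-\Pi S(e-\Pi u)-\Pi\mu_\cA ,
\]
and the norms of the last two terms have integral at most $C\kappa$. Let $\bar e(t)=\exp(-tS_0)\Pi u(0)$. This flow is an isometry, so Duhamel's formula gives $\|\Pi u(t)-\bar e(t)\|\le C\kappa$. Hence $\int\|e-\bar e\|\le CT\kappa$. We can write
\[
\bar e^y(t)=\sum_ja_j\cos(\omega_jt+\vartheta_j)\,\sy_j,\qquad \sum_ja_j^2=\|\bar e(0)\|^2 .
\]

Fix $i\in K_0$. In Model~I, subtract from the $i$-th equation of~\eqref{eq:window} the mean of the equations in $I$. This eliminates $\ell^x$ and gives
\[
-\langle A_i-\bar A,e^y\rangle=\mu_i-\avg_I\mu+\tfrac d{dt}\big(u_i-\avg_Iu\big).
\]
In Model~II the same holds without the averages. The expression being differentiated is at most $2\|u-\Pi u\|$ in modulus. Let $X(t)=-\langle A_i-\bar A,\bar e^y(t)\rangle$. Since $\mu_i\le\gamma_i$, every smooth $\psi\ge0$ supported in $(0,T)$ satisfies
\begin{equation}\label{eq:test}
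\int\psi X\le\gamma_i\int\psi+CT\kappa\big(\|\psi\|_\infty+\|\psi'\|_\infty\big).
\end{equation}

Let $\beta_i^2=\frac12\sum_ja_j^2\langle A_i-\bar A,\sy_j\rangle^2$. Suppose $\beta_i>0$ and put $Y=X/\beta_i$. The cosine coefficients of $Y$ have squares summing to $2$, so their moduli sum to at most $\sqrt{2n}$. By (R4), the functions $Y$, $Y^2-1$ and $Y^3$ contain only frequencies of modulus at least $n^{-7}$. Since $|\int\phi\,e^{\mathrm i\omega t}|\le C/(T|\omega|)$, their integrals against $\phi$ are at most $Cn^{3/2+7}/T\le1/10$ in modulus.

Take $\psi=\phi\,(1+Y)^2$. Then
\[
\int\psi X=\beta_i\int\phi\,(Y+2Y^2+Y^3)\ge\beta_i,\qquad \int\psi\le3,\qquad \|\psi\|_\infty+\|\psi'\|_\infty\le\frac{Cn}T .
\]
So~\eqref{eq:test} gives $\beta_i\le3\gamma_i+Cn\kappa$, which is also true if $\beta_i=0$. On the other hand, (R6) gives $\avg_{K_0}\beta_i^2\ge c\|\bar e(0)\|^2/n$. Therefore $\|\bar e(0)\|\le C(\log n/n+n^{3/2}\kappa)$. Finally, $\int\phi\|e\|\le\|\bar e(0)\|+C\kappa$.
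\end{proof}

\subsection{Gradient Descent Ascent}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In this proof $C$ may depend on $\sigma$ and on a bound $R$ for $\|z_0\|$. Let $e_k=z_k-z^*$ and $\Gamma_k=1+\|e_k\|+\|w_k\|$. The algorithm reads
\[
e_{k+1}=e_k-\alpha_k(Se_k+o_k+w_k+\nu_{k+1}),\qquad \nu_{k+1}\in F(z^*)+\partial r(z_{k+1}),
\]
where $o_k=(0,-A^\top(\diamondsuit_k-x_k))$.

In both models $\|F(z^*)\|\le C$, and $\dist(0,\partial r(z))\le\sqrt2$ on $\dom r$. Apply the nonexpansiveness of the proximal map, first to $x$ and then to $y$. This gives
\[
\|e_{k+1}-e_k\|+\|o_k\|\le C\alpha_k\Gamma_k,\qquad \|\nu_{k+1}\|\le C\Gamma_k .
\]
Use $\|e_{k+1}\|^2\le\|e_k\|^2+2\langle e_{k+1}-e_k,e_{k+1}\rangle$ and $\langle Se_k,e_k\rangle=0$ to get
\begin{equation}\label{eq:energy}
\|e_{k+1}\|^2+2\alpha_k\langle\nu_{k+1},e_{k+1}\rangle\le\|e_k\|^2-2\alpha_k\langle w_k,e_k\rangle+C\alpha_k^2\Gamma_k^2 .
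\end{equation}
We have $\langle\nu_{k+1},e_{k+1}\rangle\ge0$ and $\sum_{l\ge j}\alpha_l^2\le C(j+1)^{-1/3}$. Taking expectations in~\eqref{eq:energy} shows that
\[
\sup_k\E\Gamma_k^2\le C,\qquad \sum_k\alpha_k\E\langle\nu_{k+1},e_{k+1}\rangle\le C .
\]
Conditioning on $\mathcal F_j$ gives $\E[\|e_k\|^2\mid\mathcal F_j]\le\|e_j\|^2+Cj^{-1/3}(1+\|e_j\|^2)$ for $k\ge j\ge1$. By Jensen's inequality,
\begin{equation}\label{eq:monotone}
\E\|e_k\|\le\E\|e_j\|+Cj^{-1/6}\qquad(k\ge j\ge1).
\end{equation}

Let $t_k=\sum_{l<k}\alpha_l$, which is of order $k^{1/3}$. Put $e(t)=e_{l+1}$ and $\nu(t)=\nu_{l+1}$ on $[t_l,t_{l+1})$. Fix $k$ and a length $T\in[1,t_k/4]$. The interval $[t_k/2,t_k)$ contains at least $t_k/(4T)$ disjoint intervals of length $T$. On one of them, $[t',t'+T)$, we have $\E\cD\le CT/t_k$. There we define
\[
u(t)=e(t')-\int_{t'}^t(Se+\nu).
\]
If $t'\in[t_j,t_{j+1})$ and $t\in[t_l,t_{l+1})$, comparison with the recursion gives
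\[
\|u(t)-e(t)\|\le C\Big(\alpha_j\Gamma_j+\alpha_l\Gamma_l+\sum_{i>j}\alpha_i^2\Gamma_i\Big)+\Big\|\sum_{i=j+1}^l\alpha_iw_i\Big\| .
\]
Hence $\E\rho^2\le C/t_k$ and $\E M\le C$. By~\eqref{eq:monotone}, this window also satisfies
\[
\E\|e_k\|\le\E\int\phi\|e\|+Ct_k^{-1/2}.
\]

For bounded $k$, claim (i) is trivial. Otherwise let $\eps$ be the smallest power of $2$ that is at least $\max(t_k^{-1/9},n^{-1/6})$. It is admissible, and Proposition~\ref{prop:coarse} gives
\[
\E\|e_k\|\le C\big(\eps^{1/5}+\eps^{-4}(\eps^{-6/5}t_k^{-1}+t_k^{-1/2})\big)\le C\big(t_k^{-1/45}+n^{-1/30}\big).
\]
If $t_k\le n^{24}$, this is at most $Ct_k^{-1/720}\le Ck^{-1/2160}$. If $t_k>n^{24}$, Proposition~\ref{prop:fine} gives
\[
\E\|e_k\|\le C_0\frac{\log n}n+Cn^{11}\big(n^9t_k^{-1}+t_k^{-1/2}\big),
\]
where $C_0$ is absolute and the last term is at most $C/n$. This proves (i). Letting $k\to\infty$ in the last display proves (ii).
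\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $j$ from (R7) and let $a=c/(n\log n)$. Define $e_0=a(\sx_j,0)$ and $e_{k+1}=e_k-\alpha_kS_0e_k$. This sequence stays in the plane spanned by $(\sx_j,0)$ and $(0,\sy_j)$, and
\[
\|e_{k+1}\|^2=(1+\alpha_k^2\omega_j^2)\|e_k\|^2 .
\]
Hence $a\le\|e_k\|\le Ca$ for all $k$.

It remains to check that $z^*+e_k$ is the GDA sequence. This means that $(S_0-S)e_k$ must belong to $F(z^*)+\partial r(z^*+e_{k+1})$. Up to an element of $\mathcal L$, this vector is zero on $\cA$ and equals $-\langle A_i-\bar A,e_k^y\rangle$ on an inactive row $i$, and symmetrically on inactive columns.

By (R7), these numbers and the entries of $e_{k+1}$ are at most $Ca\sqrt{\log n/n}$ in modulus. By (R2), this is smaller than every margin once $c$ is small enough. So the active coordinates keep their signs, and the inactive coordinates of the subgradient stay in the allowed range. The inclusion follows.
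\end{proof}

\end{document}
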